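\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of a Random Variance: Sharp Asymptotics for the\\ Worst-Case False Negative Rate of AdaDetectGPT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaDetectGPT detects text from a large language model (LLM) by comparing a self-normalized martingale with a normal quantile. On long passages, its false negative rate (FNR) is known to exceed the nominal level $\alpha$ by at most $O(\eps^{1/3})$, where $\eps$ bounds the mean relative fluctuation of the total conditional variance. We determine how far this guarantee can be improved. We work in the white-box setting, with bounded scores, non-degenerate mean variance and $\alpha\le 0.15$. In the long-passage limit, we find the worst-case excess FNR up to a factor $1+o(1)$ as $\eps\to0$, however $\alpha$ varies with $\eps$. At a fixed level it is $C_*\varphi(z)^{2/3}\eps^{1/3}$, where $\varphi(z)$ is the normal density at the threshold and $C_*\approx1.009$. As the level decreases it passes through an explicit profile to $\sqrt{\eps\alpha\log(1/\alpha)}$, and then to $\eps/2$. The worst-case FNR is $(1+o(1))\alpha$ if and only if $\eps=o(\alpha/\log(1/\alpha))$. Language models with two tokens attain the lower bounds, simultaneously for all strictly increasing witness functions. We also prove a finite-sample upper bound whose variance term has the optimal order, and a sharp logarithmic bound for models whose variance stays within fixed factors of its mean on every long stretch of text.
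\end{abstract}

\section{Introduction}

Logits-based detectors score a passage by the probabilities that an LLM assigns to its tokens \citep{mitchell2023,bao2024}. AdaDetectGPT \citep{zhou2025} applies a learned witness function to the log-probabilities, centers each term, and divides the sum by the square root of the total conditional variance. On machine text the numerator is a martingale, which suggests a threshold taken from the normal table.

The difficulty is that the total conditional variance depends on the passage. Let $V_L$ be this variance divided by its mean, for a passage of $L$ tokens. Theorem~2 of \citet{zhou2025} bounds the FNR by
\begin{equation}\label{eq:source}
\alpha+O(L^{-1/2}\log L)+O\big((\E|V_L-1|)^{1/3}\big).
\end{equation}
The last term has an unspecified constant and does not decrease with $\alpha$. A user who wants an FNR of one in a thousand therefore cannot tell from \eqref{eq:source} how stable the variance needs to be.

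\textbf{Our contribution}. We compute the worst case under the constraint $\E|V_L-1|\le\eps$. All results assume bounded scores and non-degenerate mean variance (Assumption~\ref{ass:bounded}), and $\alpha\le0.15$.

Theorem~\ref{thm:finite} replaces \eqref{eq:source} by a finite-sample bound that depends on the level, for thresholds of size at most $L^{1/6}$. Theorem~\ref{thm:exact}, the main result, lets $L\to\infty$ and then gives the exact leading term of the worst-case excess FNR as $\eps\to0$, for every joint behavior of $\alpha$ and $\eps$. It follows that the variance term of Theorem~\ref{thm:finite} is optimal up to a constant. The proof identifies an asymptotically least favorable language model by solving a stopping problem with two budgets, one for stopping early and one for stopping late.

That model has two tokens, and all strictly increasing witness functions produce the same statistic on it. Choosing among them therefore cannot help. The model does switch its variance off near the end of the passage, and Theorem~\ref{thm:steady} treats models that cannot do so. For them the normal threshold breaks down at the same point, $\eps\asymp\alpha/\log(1/\alpha)$, but beyond that point the FNR grows only logarithmically in $\eps$.

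\subsection{Related works}

\textbf{Guarantees for detection}. The statistic that we study extends Fast-DetectGPT \citep{bao2024}. \citet{zhou2026} let the witness depend on the whole context, and use the same normal threshold to derive their training objective. Our upper bounds cover their statistic too, because they use only the martingale property. Other recent work concerns calibration on short human texts \citep{janga2026} and detection under contamination \citep{li2026}.

\textbf{Normal approximation for martingales}. The bound \eqref{eq:source} rests on \citet{bolthausen1982}. The exponent $1/3$ is known to be optimal in Kolmogorov distance. Bolthausen sketched an example and \citet{mourrat2013} extended it; our idea of altering the variance of paths near the threshold comes from those examples. \citet{fan2018} give Berry--Esseen bounds with optimal exponents for self-normalized martingales, and \citet{haeusler1988} give nonuniform bounds with polynomial weights. Relative errors in the tail are known when the variance is almost surely close to its mean \citep{fan2013} or concentrates exponentially \citep{fan2022}. Under a first-moment constraint, we know of no earlier determination of the optimal constant or of the optimal dependence on the level.

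\textbf{Data-dependent sample sizes and variances}. It is classical that optional stopping and sample size reassessment inflate error rates \citep{siegmund1985,proschan1995}. \citet{peng2020} show that steering the variance within a fixed interval does so as well. Those works do not impose a budget on $\E|V_L-1|$. We handle the budget by Lagrange multipliers, in the manner of \citet{wald1948}, and the last phase of our extremal rule is a sequential probability ratio test. At very small levels we use the crossing asymptotics of \citet{pickands1969}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Task and settings}. A passage $\bm X=(X_1,\dots,X_L)$ is drawn from a known language model $q=\prod_tq_t$. The witness function $w$ is fixed; if it was learned, we condition on the training data. Put
\[
D_t=w(\log q_t(X_t|X_{<t}))-\E_{\widetilde X_t\sim q_t}w(\log q_t(\widetilde X_t|X_{<t})),\qquad
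v_t=\mathrm{Var}_{\widetilde X_t\sim q_t}\,w(\log q_t(\widetilde X_t|X_{<t})),
\]
and
\[
T_w=\frac{\sum_tD_t}{\sqrt{\sum_tv_t}},\qquad s_L^2=\frac1L\,\E\sum_tv_t,\qquad V_L=\frac{\sum_tv_t}{Ls_L^2},
\]
with $0/0=0$. This $V_L$ is the ratio used in the proof of \eqref{eq:source}; see Appendix~\ref{sec:ratio}.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Throughout, $0<\alpha\le0.15$, $0<\eps\le1$ and $z=\Phi^{-1}(1-\alpha)>1$. The detector declares a passage human when $T_w\le-z$, so $\FNR_w=\Prob(T_w\le-z)$.

\begin{assumption}[Bounded scores]\label{ass:bounded}
$s_L>0$ and $|D_t|\le Rs_L$ for all $t$, where $R\ge4$ is a fixed constant.
\end{assumption}

This holds when the witness is bounded and the mean variance is bounded away from zero, as in \citet{zhou2025}. We call $(q,w)$ \emph{$\eps$-admissible} if Assumption~\ref{ass:bounded} holds and $\E|V_L-1|\le\eps$.

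\textbf{Two scales}. The results are expressed through
\[
K=\frac{\eps z^3}{\varphi(z)}\asymp\frac{\eps\log(1/\alpha)}{\alpha},\qquad \eta_L=\frac{z^3+z\log L}{\sqrt L}.
\]
The first compares the variance fluctuation with the level. The second is the usual relative error of the normal approximation when the variance is deterministic.

\section{The worst-case false negative rate}\label{sec:main}

Part (a) describes the language models used in the lower bounds. Part (b) gives the finite-sample bound and Part (c) the exact asymptotics. Part (d) treats models with steady variance, and Part (e) covers other decoding rules.

\textbf{(a) An analytical example}. As in the ``Kingdom of Bit'' of \citet{zhou2025}, take the vocabulary $\{0,1\}$. A \emph{two-coin model} draws each token either from a fair coin or from a coin with probabilities $(1/3,2/3)$. The choice of coin depends on the preceding tokens. Call $w$ \emph{oriented} if $w(\log\frac23)>w(\log\frac13)$. Every strictly increasing witness is oriented, including the identity used by Fast-DetectGPT. If humans toss fair coins, so is every witness on which the population objective of AdaDetectGPT is positive.

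A fair toss has $D_t=v_t=0$. Hence, for every oriented $w$,
\begin{equation}\label{eq:twocoin}
T_w=-\frac{\zeta_1+\dots+\zeta_N}{\sqrt N},\qquad V_L=\frac{N}{\E N},
\end{equation}
where $N$ is the number of biased tosses and the $\zeta_i$ are their standardized outcomes. Neither quantity depends on $w$. Define
\[
\overline F=\limsup_{L\to\infty}\ \sup_{(q,w)}\FNR_w,\qquad
\underline F=\liminf_{L\to\infty}\ \sup_{q\text{ two-coin}}\ \inf_{w\text{ oriented}}\FNR_w,
\]
where only $\eps$-admissible pairs are allowed. Both are functions of $(\alpha,\eps)$, and $\underline F\le\overline F$.

\textbf{(b) A level-dependent guarantee}.

\begin{theorem}[Finite-sample FNR]\label{thm:finite}
If $(q,w)$ is $\eps$-admissible and $z\le L^{1/6}$, then
\[
\FNR_w\le\alpha+C\big(\alpha K^{1/3}+\alpha K^{1/2}+\eps\big)+C\alpha\eta_L,
\]
where $C$ depends only on $R$.
\end{theorem}

We have $\alpha K^{1/3}\asymp\varphi(z)^{2/3}\eps^{1/3}$, $\alpha K^{1/2}\asymp\{z\varphi(z)\eps\}^{1/2}$ and $\alpha z^3=O(1)$. So in its range Theorem~\ref{thm:finite} implies \eqref{eq:source}.

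\textbf{(c) Exact asymptotics}. We first define the limiting profile. Let $Z$ be standard normal. For $\gamma\ge0$ and $0\le x\le a$, put
\begin{gather*}
I(\gamma)=\int_0^1(1-s)\,\E\Big|\frac\gamma2+\frac Z{\sqrt s}\Big|\,ds,\qquad
f(x)=e^{\gamma x}\Phi\Big(\frac\gamma2+x\Big)-\Phi\Big(\frac\gamma2-x\Big),\\
H(x)=\frac{e^{\gamma(a-x)}-1}{e^{\gamma a}-1},\qquad Q(x)=\frac{2\{a-x-aH(x)\}}{\gamma}.
\end{gather*}
At $\gamma=0$ we use the limits $H(x)=1-x/a$ and $Q(x)=x(a-x)$. Let $a=a(\gamma)$ be the unique solution of $\int_0^afQ=I(\gamma)$, and set
\[
G(\gamma)=\int_0^1\E\Big(\frac\gamma2+\frac Z{\sqrt s}\Big)^+ds+\int_0^af(x)H(x)\,dx .
\]
The map $\gamma\mapsto2\gamma^3I(\gamma)$ increases strictly from $0$ to $\infty$, so we can define $\Psi$ by
\[
\Psi\big(2\gamma^3I(\gamma)\big)=\gamma\,G(\gamma).
\]

\begin{theorem}[Worst-case FNR]\label{thm:exact}
Let $\eps\to0$ and let $\alpha\in(0,0.15]$ vary arbitrarily with $\eps$. Let $F$ denote either $\underline F$ or $\overline F$.
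\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $K$ stays bounded, then $F-\alpha\sim z^{-1}\varphi(z)\Psi(K)$. In particular, if $K\to0$, as happens at every fixed level, then
\[
F-\alpha\sim C_*\,\varphi(z)^{2/3}\eps^{1/3},\qquad C_*=\frac{G(0)}{\{2I(0)\}^{1/3}}\approx1.009 .
\]
\item If $K\to\infty$, then $F-\alpha\sim F\sim\frac12z\varphi(z)\,u$, where $u>0$ solves
\[
u-1+e^{-u}=\frac{\eps}{z\varphi(z)} .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal order]\label{cor:order}
For all $\alpha\in(0,0.15]$ and $\eps\in(0,1]$, with constants depending only on $R$,
\[
\underline F-\alpha\ \asymp\ \overline F-\alpha\ \asymp\ \alpha K^{1/3}+\alpha K^{1/2}+\eps .
\]
Consequently $\overline F/\alpha\to1$ if and only if $\eps\log(1/\alpha)/\alpha\to0$, and the same holds for $\underline F$.
\end{corollary}

The extremal models are easy to describe.
\begin{itemize}[leftmargin=*]
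\item In case (i), the model tosses the biased coin until shortly before a nominal count. From then on, it switches permanently to the fair coin as soon as the statistic touches the threshold, from either side. If the nominal count is reached first, it also switches, unless the statistic is narrowly on the machine side. In that event it keeps tossing until the statistic touches the threshold or retreats too far. Half of the budget is spent on stopping early and half on stopping late.
\item In case (ii), late stopping contributes a negligible amount. The model switches at the first crossing after a fraction of about $e^{-u}$ of the nominal count, or after a vanishing fraction when $u\to\infty$.
\end{itemize}

\textbf{(d) Models with steady variance}. The next assumption excludes models that switch their variance off. It still allows individual tokens to be deterministic.

\begin{assumption}[Steady variance]\label{ass:steady}
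On every stretch of at least $m$ consecutive tokens, the average of $v_t$ lies in $[s_L^2/\kappa,\kappa s_L^2]$, where $\kappa>1$ is a fixed constant.
\end{assumption}

\begin{theorem}[FNR under steady variance]\label{thm:steady}
There are $C=C(R,\kappa)$, $c=c(\kappa)>0$ and $m_0=m_0(\kappa)$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $(q,w)$ is $\eps$-admissible, $z\le L^{1/6}$, and Assumption~\ref{ass:steady} holds with $m\le L/z^2$, then
\[
\FNR_w\le\alpha\{1+C\log(1+K^{1/3})+C\eta_L\}.
\]
\item Given $\alpha$ and $\eps$, for all large $L$ there is a two-coin model such that, for every oriented $w$, the pair is $\eps$-admissible, Assumption~\ref{ass:steady} holds with $m=m_0$, and
\[
\FNR_w\ge\alpha\{1+c\log(1+K^{1/3})\}.
\]
\end{enumerate}
\end{theorem}

\textbf{(e) Extension to other decoding rules}. \citet{zhou2025} observe empirically that a change of sampling temperature makes their test conservative. For a nondecreasing witness, our upper bounds do extend to sampling at temperature at most one, to top-$k$ sampling and to nucleus sampling. Here $s_L$ and $\E|V_L-1|$ are computed under the decoder, and the bound on $|D_t|$ is required for all tokens in the support of $q_t$.

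Indeed, each of these decoders makes $\log q_t(X_t|X_{<t})$ stochastically larger than it is under $q_t$. Given the past, we can therefore couple $X_t$ with a draw from $q_t(\cdot|X_{<t})$ whose centered score $D_t'$ is at most $D_t$. The $D_t'$ are martingale differences with conditional variances $v_t$. The proofs of the upper bounds use nothing else, and replacing $D_t$ by $D_t'$ can only increase the FNR.

\section{Numerical evaluation}\label{sec:numerics}

At $\gamma=0$ we have $I(0)=\frac83\varphi(0)$ and $f=2\Phi-1$. Integration by parts turns the definitions of $a$ and $G$ into
\[
(a^3-3a)\{2\Phi(a)-1\}+2(a^2-4)\varphi(a)=8\varphi(0),\qquad
G(0)=\frac{a^2+1}{2a}\{2\Phi(a)-1\}+\varphi(a).
\]
These give $a\approx2.128$, $G(0)\approx1.297$ and $C_*\approx1.009$. At $\alpha=0.05$, the leading term $C_*\varphi(z)^{2/3}\eps^{1/3}$ is about $0.022$ for $\eps=0.001$ and $0.048$ for $\eps=0.01$. To leading order, a variance fluctuation of one percent can thus almost double an FNR of five percent. Table~\ref{tab:regimes} lists the three regimes in which Theorem~\ref{thm:exact} simplifies.

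\begin{table}[h]
\centering
\caption{Leading term of the worst-case excess FNR as $\eps\to0$, with $\ell=\log(1/\alpha)$. The bound \eqref{eq:source} is of order $\eps^{1/3}$ in all three regimes.}\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
Regime & $\eps\ll\alpha/\ell$ & $\alpha/\ell\ll\eps\ll\alpha\ell$ & $\eps\gg\alpha\ell$\\
\midrule
$F-\alpha$ & $C_*\varphi(z)^{2/3}\eps^{1/3}$ & $\sqrt{\eps\alpha\ell}$ & $\eps/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For bounded scores, long passages and $\alpha\le0.15$, we have found the optimal form of the variance term in the FNR guarantee of AdaDetectGPT, with exact constants as $\eps\to0$. The guarantee can be improved substantially at small levels. At a fixed level, the cube root is unavoidable and its constant is $C_*\varphi(z)^{2/3}$. A bound on $\E|V_L-1|$ certifies the normal threshold to relative accuracy only when it is small compared with $\alpha/\log(1/\alpha)$.

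\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Details on the two-coin models}\label{sec:example}

This appendix converts stopping rules for a standard Brownian motion $B$ into language models. We use two kinds.

A \emph{rule} is a functional $\tau$ of a continuous path with values in $(0,2]$ and $\E\tau(B)\ge1/2$. We require that $\{\tau\le t\}$ depend only on the path up to time $t$, and that $\tau$ be continuous at almost every Brownian path.

A \emph{$\theta$-schedule}, for $\theta\le1/8$, divides $[0,1]$ into finitely many deterministic blocks. During each block the Brownian clock advances at a constant rate in $[1-\theta,1+\theta]$. The rate is an almost surely continuous function of the values of $B$ at the ends of the earlier blocks. The final reading of the clock is denoted by $\tau$.

\begin{lemma}\label{lem:realize}
Let $\tau$ be a rule or a $\theta$-schedule with $\E|\tau/\E\tau-1|<\eps$. For all large $L$ there are two-coin models that are $\eps$-admissible with every oriented $w$ and satisfy
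\[
\liminf_{L\to\infty}\FNR_w\ge\Prob(B_\tau>z\sqrt\tau).
\]
For a schedule with $(1+2\theta)/(1-2\theta)\le\kappa$, they also satisfy Assumption~\ref{ass:steady} with $m=\lceil2/\theta\rceil$.
\end{lemma}

\begin{proof}
The $\zeta_i$ in \eqref{eq:twocoin} are independent. They equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. Let $B^L$ linearly interpolate the values $(\zeta_1+\dots+\zeta_k)/\sqrt{L/2}$ at the times $2k/L$.

For a rule, use the biased coin for the first $N=\lceil\tau(B^L)L/2\rceil\le L$ tokens and the fair coin afterwards. Since $N$ is a stopping time of the walk, this defines a language model.

For a schedule, round the block ends to multiples of $1/L$ and compute the rates from $B^L$. Before each token, increase a counter by half the current rate. Use the biased coin exactly when the ceiling of the counter increases. A stretch of $l\ge2/\theta$ tokens then contains between $(1-2\theta)l/2$ and $(1+2\theta)l/2$ biased tosses. The same holds for the whole passage, which gives Assumption~\ref{ass:steady}.

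In both cases, Donsker's theorem and almost sure continuity give $(B^L_{2N/L},2N/L)\Rightarrow(B_\tau,\tau)$. Since $N/L$ is bounded, $\E|V_L-1|\to\E|\tau/\E\tau-1|$. Also $\E N\ge L/8$ for large $L$, which is Assumption~\ref{ass:bounded} with $R=4$. The bound on the FNR follows from \eqref{eq:twocoin}, because $\{(x,t):x>z\sqrt t\}$ is open.
\end{proof}

We check the hypothesis of the lemma by means of
\begin{equation}\label{eq:recenter}
\E|\tau/\E\tau-1|\le\frac{\E|\tau-1|+|\E\tau-1|}{\E\tau}.
\end{equation}

\section{The variance ratio}\label{sec:ratio}

The ratio displayed in the main text of \citet{zhou2025} has the unconditional variances of $w(\log q_t)$ in its denominator. Their proof uses the expected conditional variances, and we follow the proof. By the law of total variance, the displayed ratio is $c_0V_L$ for some constant $c_0\le1$. Since $1-c_0\le\E|c_0V_L-1|$, we have $\E|V_L-1|\le2\E|c_0V_L-1|$. Theorems~\ref{thm:finite} and~\ref{thm:steady}(i) therefore hold for either version. The lower bounds and exact constants refer to $V_L$ as defined in Section~\ref{sec:prelim}.

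\section{Proofs}\label{sec:proofs}

\subsection{Notations}

Write $\bar\Phi=1-\Phi$ and $x^\pm=\max(\pm x,0)$. Since $z\ge1$, the standard bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
z\alpha\le\varphi(z)\le2z\alpha,\qquad \eps z^2\asymp K\alpha,\qquad \bar\Phi(y)\le\alpha e^{-(y^2-z^2)/2}\quad(y\ge z).
\end{equation}
Let $\xi_t=-D_t/(s_L\sqrt L)$ and $b=R/\sqrt L$, so that $|\xi_t|\le b$. For $t>L$, let the $\xi_t$ be independent fair signs multiplied by $b$. With $(\mathcal F_t)$ the underlying filtration, put
\[
M_t=\sum_{i\le t}\xi_i,\qquad A_t=\sum_{i\le t}\E(\xi_i^2|\mathcal F_{i-1}),\qquad n(v)=\min\{t:A_t\ge v\},\qquad S(v)=M_{n(v)}.
\]
Then $A_L=V_L\le R^2$. Each $n(v)$ is a bounded stopping time, and $v\le A_{n(v)}\le v+b^2$. A false negative implies the event $\cE=\{M_L\ge z\sqrt{A_L}\}$.

Set $v_*=1/(4\kappa)$ in the proof of Theorem~\ref{thm:steady}, and $v_*=1/4$ elsewhere. In the upper bounds, $c$ and $C$ are positive constants depending only on $R$ and $v_*$, and we assume $z\le L^{1/6}$. Thus $\eta_L\le C$. We may take $L$ larger than a constant, since otherwise $\alpha\eta_L\ge c$ and the finite-sample bounds are trivial.

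\subsection{Preparatory results}

We use the following case of Theorem~2.1 of \citet{fan2013}. Suppose that a martingale starts at zero, has increments bounded by $b'\le1/2$, and has total conditional variance within $b'^2$ of one. Then, for $0\le x\le1/(2b')$, its final value exceeds $x$ with probability at most
\[
\bar\Phi(x)\exp\{C(x^3b'+x^2b'^2)\}\{1+C(1+x)(b'|\log b'|+b')\}.
\]
Taking $b'=b/\sqrt{v_*}$ yields
\begin{equation}\label{eq:cramer}
\Prob(S(v)\ge x\sqrt v)\le(1+C\eta_L)\bar\Phi(x)\qquad(v\ge v_*,\ 0<x\le2z).
\end{equation}
For $0<\lambda\le1/b$, the process $\exp(\lambda M_t-\lambda^2A_t)$ is a supermartingale, because $e^x\le1+x+x^2$ on $[-1,1]$. Hence, for every bounded stopping time $n$,
\begin{equation}\label{eq:maximal}
\Prob\big(\exists\,t\ge n:\ M_t-M_n\ge y,\ A_t-A_n\le\delta\ \big|\ \mathcal F_n\big)\le e^{\lambda^2\delta-\lambda y}.
\end{equation}

\begin{lemma}[One window]\label{lem:window}
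If $v\ge v_*$ and $0<\delta\le z^{-2}$, then
\[
\Prob(\cE,\ v\le A_L\le v+\delta)\le\alpha(1+Cz\sqrt\delta+C\eta_L)\le C\alpha .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the maximum of $M_t-S(v)$ over $t\ge n(v)$ with $A_t-A_{n(v)}\le\delta$. The event in question implies $S(v)+\Delta\ge z\sqrt v$. Put $h=\max(\sqrt\delta,2b/\sqrt{v_*})$, so that $zh\le1$. Applying \eqref{eq:maximal} with $\lambda=2/(h\sqrt{v_*})$ gives
\[
\Prob(\Delta\ge y\sqrt v\mid\mathcal F_{n(v)})\le\exp(4/v_*-2y/h).
\]
The probability is therefore at most $\Prob(S(v)/\sqrt v\ge z-W)$, where $W=h(2/v_*+W_0/2)$ and $W_0$ is an independent standard exponential variable. Since $\varphi(z-y)\le\varphi(z)e^{zy}$,
\[
\E\bar\Phi(z-W)-\alpha\le\varphi(z)\E(We^{zW})\le C\varphi(z)h .
\]
On $\{W\ge z\}$ we have $\bar\Phi(z-W)-\alpha\ge1/3$, so $\Prob(W\ge z)\le C\varphi(z)h$. On $\{W<z\}$ we apply \eqref{eq:cramer}. The lemma follows because $\varphi(z)h\le C\alpha(z\sqrt\delta+\eta_L)$.
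\end{proof}

\begin{lemma}[A window announced in advance]\label{lem:announce}
If $v_*\le s\le R^2$, $0<h\le s$ and $E\in\mathcal F_{n(s)}$, then
\[
\Prob(\cE\cap E,\ s+h\le A_L\le s+2h)\le C\{\alpha+\Prob(E)\}e^{-cz^2h}.
\]
\end{lemma}

\begin{proof}
Let $x=z\sqrt{s+h/2}$. By \eqref{eq:cramer} and \eqref{eq:mills}, $\Prob(S(s)\ge x)\le C\alpha e^{-z^2h/(4s)}$. If instead $S(s)<x$, the martingale must rise after time $n(s)$ by at least $z\sqrt{s+h}-x\ge zh/(6R)$, using variance at most $2h$. By \eqref{eq:maximal} with $\lambda=z/(24R)$, this has conditional probability at most $\exp\{-z^2h/(288R^2)\}$. Integrate over $E$.
\end{proof}

\begin{lemma}[Late errors]\label{lem:late}
For an $\eps$-admissible pair, $\Prob(\cE,\ A_L\ge1)\le C\alpha\log(2+K)$.
\end{lemma}

\begin{proof}
Cover $[1,R^2]$ by the cells $J_k=[1+k/z^2,1+(k+1)/z^2]$, $k\ge0$. For $k\ge2$, take $h=k/(2z^2)$, $s=1+h$ and $E=\{n(s)\le L\}=\{A_L\ge s\}$. Then $J_k\subset[s+h,s+2h]$ and $\Prob(E)\le\eps/h\le CK\alpha$. Lemmas~\ref{lem:window} and~\ref{lem:announce} give, for all $k\geq0$,
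\begin{equation}\label{eq:cell}
\Prob(\cE,\ A_L\in J_k)\le C\alpha\min\{1,(1+K)e^{-c|k|}\}.
\end{equation}
Now sum over $k$.
\end{proof}

\begin{lemma}[Brownian limit]\label{lem:limit}
Every sequence of $\eps$-admissible pairs with $L\to\infty$ has a subsequence along which $(M_L,A_L)\Rightarrow(B_\tau,\tau)$. Here $B$ is a Brownian motion and $\tau$ is a bounded stopping time in a common filtration, and
\begin{equation}\label{eq:budgets}
\E(\tau-1)^-=\E(\tau-1)^+\le\eps/2 .
\end{equation}
\end{lemma}

\begin{proof}
The increments are bounded by $b\to0$, and $|A_{n(v)}-v|\le b^2$. By the martingale invariance principle in the conditional-variance clock \citep{durrett1978}, $S$ converges weakly to Brownian motion. As $A_L\le R^2$, a subsequence of $(S,A_L)$ converges to some $(B,\tau)$.

Both $S(v)$ and $A_L\wedge v$ are $\mathcal F_{n(v)}$-measurable, and $S$ is a martingale in that filtration with $\E S(v)^2\le v+b^2$. By uniform integrability, $B$ is a martingale in the right-continuous filtration generated by $(B_v,\tau\wedge v)$. By L\'evy's characterization it is a Brownian motion in this filtration, for which $\tau$ is a stopping time. Finally, $\E\tau=1$ and $\E|\tau-1|\le\eps$ by bounded convergence.
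\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

If $K\le1$, let $\delta=K^{2/3}/(2z^2)$. Apply Lemma~\ref{lem:window} to $[1-\delta,1+\delta]$ and Markov's inequality to its complement. This gives
\[
\Prob(\cE)\le\alpha(1+CK^{1/3}+C\eta_L)+\eps/\delta,
\]
and $\eps/\delta\le C\alpha K^{1/3}$ by \eqref{eq:mills}.

If $K>1$, let $\delta=\frac12\min(\sqrt K/z^2,1)$. At most $2\sqrt K$ windows of length $z^{-2}$ cover $[1-\delta,1+\delta]$. Hence $\Prob(\cE)\le C\alpha\sqrt K+\eps/\delta\le C\alpha\sqrt K+2\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(i)}

Let $Y$ be a Brownian motion with drift $-\gamma/2$, started from a fixed point at a time $r_0\le-1$. Define a stopping time $\varrho^*$ as follows. If $Y$ visits $0$ during $[-1,0]$, stop at the first such visit. Otherwise stop at the first $r\ge0$ with $Y_r\notin(-a,0)$. We compute the performance of $\varrho^*$, prove that it is optimal, and then return to the original problem.

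\begin{lemma}[Performance]\label{lem:perform}
The root $a(\gamma)$ exists, is unique, and is continuous in $\gamma$. With $a=a(\gamma)$ and $\Prob_y$ the law given $Y_{-1}=y$,
\[
\int_{\mathbb R}e^{-\gamma y}\,\E_y(\varrho^*)^-dy=\int_{\mathbb R}e^{-\gamma y}\,\E_y(\varrho^*)^+dy=I(\gamma),\qquad
\int_{-\infty}^0e^{-\gamma y}\,\Prob_y(Y_{\varrho^*}\ge0)\,dy=G(\gamma).
\]
Moreover, $\Prob_y(Y_{\varrho^*}\ge0)=1$ for $y\ge0$.
\end{lemma}

\begin{proof}
The time needed to reach $0$ from $y$ has density $|y|s^{-3/2}\varphi((y-\gamma s/2)/\sqrt s)$. Multiplication by $e^{-\gamma y}$ turns this into $|y|s^{-3/2}\varphi((y+\gamma s/2)/\sqrt s)$. The integral over $y<0$ is $\E(\gamma/2+Z/\sqrt s)^+$, and the integral over all $y$ is $\E|\gamma/2+Z/\sqrt s|$. This gives the first term of $G$ and the identity for $(\varrho^*)^-$.

The process killed at $0$ is symmetric with respect to $e^{-\gamma y}dy$. So the mass that survives to time $0$ has density at $-x<0$ equal to $e^{\gamma x}$ times the probability of surviving one unit of time from $-x$. By the formula for the maximum of a drifted Brownian motion, this product is $f(x)$. Starting from $-x$, the process leaves $(-a,0)$ at $0$ with probability $H(x)$, and its mean exit time is $Q(x)$. This gives the second term of $G$, and shows that the integral for $(\varrho^*)^+$ is $\int_0^afQ$.

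The mean exit time increases strictly to infinity with $a$. Hence $\int_0^afQ$ increases strictly from $0$ to $\infty$. It is jointly continuous in $(a,\gamma)$, which proves the claims about $a(\gamma)$. The last assertion follows from continuity of the paths.
\end{proof}

\begin{lemma}[Optimality]\label{lem:optimal}
There are $\mu\in[0,1]$ and $\beta\in(0,a^{-2}]$, depending only on $\gamma$, such that $\varrho^*$ maximizes
\[
\Lambda(\varrho)=\Prob(Y_\varrho\ge0)-\mu\,\E\varrho^--\beta\,\E\varrho^+
\]
over all integrable stopping times $\varrho\ge r_0$. This holds in any filtration for which $Y$ is a Brownian motion with drift $-\gamma/2$.
\end{lemma}

\begin{proof}
Let $\psi(x)=2(e^{\gamma x}-1-\gamma x)/\gamma^2$, with $\psi(x)=x^2$ if $\gamma=0$. Then $\frac12\psi''-\frac\gamma2\psi'=1$ and $\psi(0)=\psi'(0)=0$. Put
\[
\beta=1/\psi(a)\le a^{-2},\qquad g(y)=\min\{1,\beta\psi((y+a)^+)\}.
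\]
The function $g$ dominates $\mathbf 1\{y\ge0\}$, with equality outside $(-a,0)$. It is $C^1$ except for a concave kink at $0$. By the It\^o--Tanaka formula:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $g(Y_r)-\beta r$ is a supermartingale, and is a martingale while $Y$ stays in $(-a,0)$;
\item $g(Y_r)$ is a submartingale until $Y$ hits $0$.
\end{itemize}
Applying the first property after time $0$ gives, for any $\mu$,
\begin{equation}\label{eq:reduce}
\Lambda(\varrho)\le\E\{g(Y_{\varrho\wedge0})+\mu(\varrho\wedge0)\},\qquad\text{with equality for }\varrho=\varrho^*.
\end{equation}

It remains to choose $\mu$ so that $\varrho^*\wedge0$ maximizes the right side. For this step, restart the time axis so that $Y_0=y$. Let $\sigma$ be the hitting time of $0$ and define
\[
U_\mu(s,y)=\sup_{\tau\le s}\E\{g(Y_\tau)+\mu\tau\}.
\]
Since $g$ is bounded and Lipschitz, $U$ is continuous in $(\mu,s,y)$. It is nondecreasing in $\mu$ and in $s$. By the general theory of finite-horizon stopping \citep[Section~2.2]{peskir2006}, it is optimal to stop when the remaining time and the position first enter $\{U_\mu=g\}$. Moreover, $U_\mu(s-t,Y_t)+\mu t$ is a supermartingale. The latter follows from the Markov property, so enlarging the filtration does not increase the value.

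We have $U_0(1,0)=1$, and $U_\mu(1,0)>1$ for $\mu>1$. Let $\mu\in[0,1]$ be the largest number with $U_\mu(1,0)=1$.

Take $\mu'>\mu$ and $s\ge1$. Then $U_{\mu'}(s,0)\ge U_{\mu'}(1,0)>g(0)$. For $y\ne0$, stopping at $\sigma\wedge s$ shows that $U_{\mu'}(s,y)>g(y)$, by the submartingale property and $\mu'>0$. So the optimal rule for $\mu'$ never stops while at least one unit of time remains. Hence
\[
U_{\mu'}(s,y)=\mu'(s-1)+\E\,U_{\mu'}(1,Y_{s-1}).
\]
By continuity, this identity also holds for $\mu'=\mu$.

Now consider the horizon $1$. Replacing $\tau$ by $\tau\vee(\sigma\wedge1)$ does not decrease the expected reward, again by the submartingale property. Continuing beyond $\sigma$ gains nothing, because $U_\mu(s,0)=1$ for $s\le1$. So $\sigma\wedge1$ is optimal at this horizon. Thus it is optimal to wait until one unit of time remains, and then to stop at the first visit to $0$ or at the deadline. In the original time axis this is $\varrho^*\wedge0$, and \eqref{eq:reduce} completes the proof.
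\end{proof}

\textbf{Rescaling}. Let $h\to0$ with $\gamma=zh$ bounded, and let $\omega\to0$. Put
\[
Y_r=\omega+\frac{B_t-z(1+t)/2}{h},\qquad t=1+h^2r .
\]
This is a Brownian motion with drift $-\gamma/2$, started at time $-h^{-2}$. Completing the square shows that $Y_{-1}-\omega$ has density
\[
h\varphi(z)e^{-\gamma y}\cdot\frac1{\sqrt{1-h^2}}\exp\Big\{-\frac{h^2(y+\gamma/2)^2}{2(1-h^2)}\Big\}.
\]
The factor after the dot is bounded and tends to one locally uniformly. The integrands in Lemma~\ref{lem:perform} have Gaussian tails in $y$, uniformly for bounded $\gamma$. Also, $\Prob(Y_{-1}\ge0)=\bar\Phi(z+o(h))=\alpha+o(h\varphi(z))$. Dominated convergence gives
\begin{equation}\label{eq:perform}
\Prob(Y_{\varrho^*}\ge0)=\alpha+h\varphi(z)\{G(\gamma)+o(1)\},\qquad \E(\varrho^*)^\pm=h\varphi(z)\{I(\gamma)+o(1)\}.
\end{equation}
The exit time from $(-a,0)$ has exponential tails, so \eqref{eq:perform} also holds for $\varrho^*\wedge h^{-2}$.

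Now define $\gamma$ by $2\gamma^3I(\gamma)=K$ and put $h=\gamma/z$, so that
\begin{equation}\label{eq:h}
\eps=2h^3\varphi(z)I(\gamma).
\end{equation}
Since $K$ is bounded, so is $\gamma$. Moreover $h^3\le C\eps/\varphi(z)=CK/z^3$. This tends to zero along subsequences with $z$ bounded and along those with $z\to\infty$. Hence $h\to0$.

\textbf{Upper bound}. The set $\{(x,t):x\ge z\sqrt t\}$ is closed. By Lemma~\ref{lem:limit}, it suffices to bound $\Prob(B_\tau\ge z\sqrt\tau)$ uniformly under \eqref{eq:budgets}. Let $\varrho=(\tau-1)/h^2$. Then $\E\varrho^\pm\le h\varphi(z)I(\gamma)$ by \eqref{eq:h}. In particular, $\Prob(|\varrho|>h^{-1/2})=o(h\varphi(z))$.

If $|\varrho|\le h^{-1/2}$, then
\[
z(1+\tau)/2-z\sqrt\tau=z(\sqrt\tau-1)^2/2\le z(\tau-1)^2/2\le\gamma h^2/2 .
\]
With $\omega=\gamma h/2$, the event $B_\tau\ge z\sqrt\tau$ then implies $Y_\varrho\ge0$. By Lemma~\ref{lem:optimal} and \eqref{eq:perform},
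\begin{align*}
\Prob(Y_\varrho\ge0)&\le\Prob(Y_{\varrho^*}\ge0)+\mu\{\E\varrho^--\E(\varrho^*)^-\}+\beta\{\E\varrho^+-\E(\varrho^*)^+\}\\
&\le\alpha+h\varphi(z)\{G(\gamma)+o(1)\}.
\end{align*}
Here $\mu$ and $\beta$ are bounded, and $G$ is continuous and positive. Since $hG(\gamma)=\Psi(K)/z$, this is the required upper bound.

\textbf{Lower bound}. Fix $\delta\in(0,1)$. Rescale with $h'=(1-\delta)h$, $\gamma'=zh'$ and $\omega=0$, and let $\tau=(1+h'^2\varrho^*)\wedge2$. Brownian motion immediately crosses any line that it hits, and has no atoms at fixed times. So $\tau$ is a rule for small $\eps$.

By \eqref{eq:perform}, the early and late deviations cancel to first order, so $\E\tau-1=o(\eps)$. As $I$ is nondecreasing, \eqref{eq:recenter} and \eqref{eq:h} give
\[
\E|\tau/\E\tau-1|\le(1+o(1))\,2h'^3\varphi(z)I(\gamma')\le(1+o(1))(1-\delta)^3\eps<\eps .
\]
The line $z(1+t)/2$ lies strictly above $z\sqrt t$ for $t\ne1$. Lemma~\ref{lem:realize} and \eqref{eq:perform} therefore give $\underline F\ge\alpha+h'\varphi(z)\{G(\gamma')+o(1)\}$. Let $\delta\to0$.

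Finally, if $K\to0$ then $\gamma\to0$ and $h\sim\{\eps/(2\varphi(z)I(0))\}^{1/3}$. This gives the constant $C_*$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

Here $z\to\infty$. Put $\nu=z\varphi(z)/2$ and $\chi(x)=x-1+e^{-x}$, so that $\nu\chi(u)=\eps/2$ and $\chi(u)=K/z^4$. Since $\chi(x)\asymp\min(x,x^2)$,
\begin{equation}\label{eq:size}
z^2u\ge c\sqrt K\to\infty,\qquad \nu u\asymp\alpha\sqrt K+\eps .
\end{equation}
In particular, $\alpha\log(2+K)=o(\nu u)$.

Let $\Pi(v)$ be the probability that $B_t\ge z\sqrt t$ for some $t\in[e^{-v},1]$. The process $e^{-s/2}B_{e^s}$ is stationary Gaussian with correlation $e^{-|s|/2}$. Pickands' theorem \citep[see][Theorem~D.2]{piterbarg1996} states in this case that
\begin{equation}\label{eq:pickands}
\Pi(v)\sim\nu v\qquad\text{when }z\to\infty,\ v=O(1)\text{ and }z^2v\to\infty .
\end{equation}
Let $v_0=\sqrt{u\wedge1}/z$. Then $z^2v_0\to\infty$ and $v_0=o(u\wedge1)$. By stationarity and a union bound,
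\begin{equation}\label{eq:union}
\Pi(s)\le(s/v_0+1)\Pi(v_0)=(1+o(1))\,\nu(s+v_0)\qquad\text{uniformly in }s\ge0 .
\end{equation}

\textbf{Upper bound}. By Lemma~\ref{lem:late}, the event $\cE\cap\{A_L\ge1\}$ contributes $o(\nu u)$. By Lemma~\ref{lem:limit}, it remains to bound the probability of $E=\{B_\tau\ge z\sqrt\tau,\ \tau\le1\}$ under \eqref{eq:budgets}.

Let $t_0=e^{-u}$. On $E$ we have $1-t_0\le(\tau-1)^-+(\tau-t_0)^+$. Also $\Prob(E,\tau>t)\le\Pi(\log(1/t))$. Therefore
\begin{align*}
(1-e^{-u})\Prob(E)&\le\frac\eps2+\int_0^u\Pi(s)e^{-s}ds\\
&\le(1+o(1))\,\nu\Big\{\chi(u)+\int_0^u(s+v_0)e^{-s}ds\Big\}=(1+o(1))\,\nu(u+v_0)(1-e^{-u}).
\end{align*}
Hence $\overline F\le(1+o(1))\nu u$.

\textbf{Lower bound}. Let $z'=z+z^{-2}$ and define $\Pi'$ with $z'$ in place of $z$. Since $z'\varphi(z')\sim z\varphi(z)$, both \eqref{eq:pickands} and \eqref{eq:union} hold for $\Pi'$. For $v>0$, consider
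\[
\tau=\inf\{t\ge e^{-v}:B_t\ge z'\sqrt t\}\wedge1 .
\]
This functional is almost surely continuous, and $\Prob(B_\tau>z\sqrt\tau)\ge\Pi'(v)$. Its mean shortfall is
\[
d=\E(1-\tau)=\int_0^v\Pi'(s)e^{s-v}ds\le\Pi'(v).
\]
By \eqref{eq:recenter}, $\E|\tau/\E\tau-1|\le2d/(1-d)$. Fix $\delta\in(0,1)$. For small $\eps$, Lemma~\ref{lem:realize} applies whenever $d\le(1-\delta+o(1))\eps/2$. Passing to subsequences, we need only treat two cases.

If $u$ is bounded, take $v=(1-\delta)u$. By \eqref{eq:union} and the convexity of $\chi$,
\[
d\le(1+o(1))\,\nu\{\chi(v)+v_0(1-e^{-v})\}\le(1-\delta+o(1))\,\eps/2 .
\]
So $\underline F\ge\Pi'(v)\sim(1-\delta)\nu u$.

If $u\to\infty$, then $\nu u\sim\eps/2$ and $\Pi'(0)\le\alpha=o(\eps)$. The function $\Pi'$ is continuous and tends to one. Choose $v$ with $\Pi'(v)=(1-\delta)\eps/2$. Then $d\le(1-\delta)\eps/2$ and $\underline F\ge(1-\delta)\eps/2$.

In both cases, let $\delta\to0$. \qed

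\subsection{Proof of Corollary~\ref{cor:order}}

The upper bound is Theorem~\ref{thm:finite} with $L\to\infty$. Write $\Gamma=\alpha K^{1/3}+\alpha K^{1/2}+\eps$. Every sequence of parameters with $\eps\to0$ has a subsequence on which $K$ is bounded or tends to infinity. In the first case, $\Psi(K)\asymp K^{1/3}$ and $\Gamma\asymp\alpha K^{1/3}$. In the second, \eqref{eq:size} applies. So Theorem~\ref{thm:exact} rules out $(\underline F-\alpha)/\Gamma\to0$, and it also shows that this ratio is eventually positive.

Hence there is $\eps_0>0$ such that $\underline F-\alpha\ge c\Gamma$ for all $\alpha$ and all $\eps\le\eps_0$. For $\eps\in[\eps_0,1]$, note that $\underline F$ is nondecreasing in $\eps$, while $\Gamma$ changes by a factor of at most $1/\eps_0$. The last claim follows because $\eps\le CK\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:steady}}

\textbf{Upper bound}. For $K\le1$ the claim follows from Theorem~\ref{thm:finite}. For $K>1$, by Lemma~\ref{lem:late}, it suffices to extend \eqref{eq:cell} to the cells $J_{-k}=[1-d,1-d+z^{-2}]$, where $d=k/z^2$ and $k\ge1$.

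Since $A_L\ge1/\kappa$, only cells that meet $[1/\kappa,1]$ matter. They have $d\le2$, and Lemma~\ref{lem:window} bounds the contribution of each by $C\alpha$. For $k\ge16\kappa^2$, put
\[
h=\frac d{16\kappa^2},\qquad s=1-d-h,\qquad E=\{0\le L-n(s)\le2\kappa hL\}\in\mathcal F_{n(s)} .
\]
Then $h\ge z^{-2}\ge\max(m/L,b^2)$ and $s\ge1/\kappa-2h\ge\max(v_*,h)$.

If $A_L\in J_{-k}$, then $n(s)\le L$ and $A_L-A_{n(s)}\le2h$. The lower bound in Assumption~\ref{ass:steady} then forces $E$. On $E$, the upper bound in that assumption gives
\[
A_L\le s+b^2+2\kappa^2h\le1-7d/8 .
\]
Hence $\Prob(E)\le2\eps/d\le CK\alpha$. Lemma~\ref{lem:announce} now gives \eqref{eq:cell} for $J_{-k}$, and summation gives $\Prob(\cE)\le C\alpha\log(2+K)$.

\textbf{Lower bound for bounded $K$}. Fix $\theta\in(0,1/8]$ with $(1+2\theta)/(1-2\theta)\le\kappa$. By Lemma~\ref{lem:realize}, it suffices to construct $\theta$-schedules. In the rest of the proof, constants depend only on $\theta$.

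Let $r=c_1\min(K,1)^{2/3}/z^2$ with $c_1\le1/2$. Run at rate $1$ until time $1-r$, and put $W=(B_{1-r}-z)/\sqrt r$. Finish at rate $1-\theta$ if $W\in[1,2]$, and at rate $1$ otherwise.

At rate $1$, the conditional probability of $B_\tau>z\sqrt\tau$ is $\Phi(W)$, whose mean is $\alpha$. At the lower rate $\tau<1$, so this probability is at least $\Phi(W/\sqrt{1-\theta})\ge\Phi(W)+c$. Since $z^2r\le1/2$, we have $\Prob(1\le W\le2)\asymp\varphi(z)\sqrt r$. By \eqref{eq:recenter},
\[
\E|\tau/\E\tau-1|\le C\varphi(z)r^{3/2}<\eps
\]
for small $c_1$. The excess probability is at least $c\varphi(z)\sqrt r\ge c\alpha\min(K,1)^{1/3}$. This proves (ii) for $K\le K_0$, for any constant $K_0$.

\textbf{Lower bound for $K>K_0$}. Let $r=c_2z^{-2}\log K$. Since $\eps\le1$, we have $\log K\le Cz^2$, so $r\le1/4$ for small $c_2$. Run at rate $1$ until $s=1-r$. Define
\[
Z=\frac{B_s}{\sqrt s},\qquad \lambda=\frac{B_s}s,\qquad Y_t=\lambda B_t-\frac{\lambda^2t}2-\frac{z^2}2\quad(t\ge s).
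\]
Then $Y_s=(Z^2-z^2)/2$. If $\lambda>0$, then $Y_t>0$ implies $B_t>z\sqrt t$. Put
\[
\rho_0=-\frac{2Y_s}{\lambda^2r},\qquad E=\{Z>0,\ |\rho_0-1|\le\theta/2\}.
\]
On $E$ we have $Z=z(1+\rho_0r/s)^{-1/2}$. So $E$ says that $Z$ lies in an interval of length at least $czr$, on which $Z^2\ge z^2(1-Cr)$ and $Z,\lambda\in[z/2,2z]$. In particular, $\Prob(E)\le C\alpha e^{Cz^2r}$.

Outside $E$, continue at rate $1$. Whatever rates are used on $E$, \eqref{eq:recenter} gives
\[
\E|\tau/\E\tau-1|\le Cr\,\Prob(E)\le C\alpha z^{-2}K^{Cc_2}\log K<\eps,
\]
provided that $c_2$ is small and $K_0$ is large.

On $E$ we steer towards $Y_\tau=0$. Let $b_0=512/\theta^2$ and $r_j=2^{-j}r$. For large $K_0$ there is $J\ge0$ with $z^2r_J\in[b_0,2b_0)$. For $j=0,\dots,J$, when a fraction $r_j$ of the schedule remains, compute
\[
\rho_j=-\frac{2Y}{\lambda^2r_j}
\]
from the current value of $Y$. Use $\rho_j$, clipped to $[1-\theta,1+\theta]$, as the rate of the next block.

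Condition on $B_s$ and change measure by $d\widetilde\Prob/d\Prob=e^{Y_\tau-Y_s}$. Under $\widetilde\Prob$, the process $Y$ has drift $\lambda^2/2$ and variance $\lambda^2$ per unit of Brownian time. Until a rate is clipped,
\[
\rho_{j+1}=\rho_j-\frac{2\sqrt{\rho_j}}{\lambda\sqrt{r_{j+1}}}\,Z_j,
\]
where the $Z_j$ are independent standard normal variables. Stopped at the first clipping, $(\rho_j)$ is a martingale with total variance at most $\sum_{j<J}32/(z^2r_{j+1})\le64/b_0$. By Kolmogorov's inequality, no rate is clipped with probability at least $1/2$.

If no rate is clipped, then given the history before the last block, $Y_\tau$ is centered normal with variance $\lambda^2\rho_Jr_J\asymp1$. So $\widetilde\Prob(0<Y_\tau<1)\ge c$, and hence $\Prob(Y_\tau>0\mid B_s)\ge ce^{Y_s}$ on $E$. Since $\varphi(Z)e^{Y_s}=\varphi(z)$, integration over $E$ gives
\[
\Prob(B_\tau>z\sqrt\tau)\ge c\varphi(z)zr\ge c\alpha\log K .
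\]
For large $K_0$, this is at least $\alpha+\frac c2\alpha\log K$. Lemma~\ref{lem:realize}, with a further reduction of $c$, completes the proof. \qed

\section{Broader impact and limitation}

The lower bounds use specially constructed models that depend on $\alpha$, $\eps$ and $L$, and they require $L$ to be large in terms of $\alpha$ and $\eps$. They show what the stated hypotheses can certify. They do not show that deployed LLMs approach the worst case, and we report no experiments. The results concern the normal threshold in the white-box setting, and do not limit thresholds calibrated by simulation from the model. We do not claim that the term $\eta_L$ is optimal, and Theorem~\ref{thm:steady} is sharp only up to constants that depend on $R$ and $\kappa$.

\end{document}
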